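# The Best Basis for Sparse Approximation of Unconditional Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to compress or denoise a signal is to expand it in a basis and keep its $m$ largest coefficients. Many signal models come with a natural basis: the Mercer eigenfunctions for a kernel ball, wavelets for a Besov body, the principal components for a covariance. That basis is known to give the best rate of approximation. The existing comparisons lose in the number of terms or in the error, and they leave open how much another basis can gain at a given budget $m$.

We answer this question for the worst-case error. For ellipsoids, and for weighted $\ell_p$ and Besov bodies with exponents at most 2, no orthonormal basis gains anything, at any $m$. The reason is a rank-one strengthening of Schur's theorem: every covariance is realized by a random vector whose squared coordinates are always majorized by the spectrum. It also shows that PCA is exactly minimax when only the covariance of the data is known. Exact optimality fails for every $p>2$. For an arbitrary unconditional class, we prove that an orthonormal basis gains at most a factor 54, with the same number of terms.

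## 1 Introduction

Sparse representations are used throughout statistics and machine learning, from wavelet shrinkage (Donoho and Johnstone, 1994) to transform coding (Mallat, 2009). The basis is chosen first, and the retained coefficients then depend on the signal. When the retained coefficients are also fixed in advance, the optimality of principal components is classical. Signal-dependent selection removes the linear structure behind that result.

Let $H$ be a real separable Hilbert space and $\Psi=(\psi_i)_{i\in I}$ a basis. The best $m$-term errors of a signal $x$ and of a class $\Theta\subset H$ are

$$
\sigma_m(x;\Psi)=\inf_{|S|\le m,\ c}\Big\|x-\sum_{i\in S}c_i\psi_i\Big\|,
\qquad
\sigma_m(\Theta;\Psi)=\sup_{x\in\Theta}\sigma_m(x;\Psi).
$$

Fix an orthonormal basis $e=(e_j)$ and write $x_j=\langle x,e_j\rangle$. The class $\Theta$ is *unconditional* if $y\in\Theta$ and $|x_j|\le|y_j|$ for all $j$ imply $x\in\Theta$. The basic example is the ellipsoid

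$$
\mathcal E=\Big\{x:\ \sum_j x_j^2/a_j^2\le1\Big\},\qquad a_1\ge a_2\ge\dots>0 .
$$

The unit ball of a reproducing kernel Hilbert space has this form in the Mercer basis.

Kashin (1985) showed that no orthonormal system compresses an $n$-dimensional cube when $m$ is a small fraction of $n$. Donoho (1993) proved that $e$ has the best approximation exponent on an unconditional class, and DeVore, Petrova and Temlyakov (2003) obtained rate comparisons in $L_p$. Dahlke, Novak and Sickel (2006) treated Riesz bases, bounding the $m$-term error below by a width of proportionally larger index. For ellipsoids, one can use the classical fact that an $l$-dimensional space of null sequences contains a vector attaining its maximum modulus at $l$ coordinates. It gives, for orthonormal $\Psi$,

$$
\sigma_m(\mathcal E;\Psi)^2\ \ge\ \sup_{l>m}\ (1-m/l)\,a_l^2 . \tag{1}
$$

In the basis $e$ itself, exact values were computed by Stepanets (2001) and Gao (2010).

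These bounds agree in order when the error decays polynomially. They do not agree in the constant, and for faster decay, or for $m$ close to the dimension, the gap is unbounded. The question we address is therefore: *at the same budget $m$, by how much can another basis beat $e$?*

The average-case version for Gaussian data was posed by Mallat and Zeitouni (2011), who conjectured that the Karhunen–Loève basis is exactly optimal. Litvak and Tikhomirov (2018) proved this up to an absolute constant; see also Gao, Ji and Liu (2026). To our knowledge, neither the exact statement for ellipsoids nor the constant-factor statement for general unconditional classes was available in the worst case.

We prove both. For every orthonormal basis $\Psi$ and every $m$:

- $\sigma_m(\Theta;\Psi)\ge\sigma_m(\Theta;e)$ when $\Theta$ is an ellipsoid, or a weighted $\ell_p$ or Besov body with exponents at most 2 (Theorem 5). This fails for every $p>2$.
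- $\sigma_m(\Theta;\Psi)\ge\frac1{54}\,\sigma_m(\Theta;e)$ for every unconditional class (Theorem 12).

For a Riesz basis, both bounds hold after division by its condition number. We do not settle the Gaussian conjecture.

The first result extends a theorem of Ball and Prodromou (2009) on sections of the cube, using the uncrossing of tight sets from polymatroid theory (Edmonds, 1970). The second uses directional total variation and a splitting argument from the recent work on the Komlós problem by Guo, Fang and Lu (2026) and Karingula and Lovett (2026), in the line of Banaszczyk (1998). We prove the versions of these tools that we need.

Section 2 gives the exact comparison and its statistical consequences. Section 3 treats general unconditional classes. Section 4 evaluates the bounds and shows that the hypotheses are needed.

## 2 Exact Optimality through Rank-One Decompositions

### 2.1 Coefficient Vectors and Majorization

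Let $\Psi$ be a Riesz basis with condition number $\kappa$. After rescaling $\Psi$, its coefficient map $T:H\to\ell_2(I)$ satisfies

$$
\|x\|\le\|Tx\|\le\kappa\|x\| .
$$

For $z\in\ell_2(I)$, let $t_m(z)$ be the norm of $z$ after its $m$ entries of largest modulus are deleted. Then

$$
\sigma_m(x;\Psi)\ \ge\ t_m(Tx)/\kappa , \tag{2}
$$

with equality and $\kappa=1$ for an orthonormal basis.

The function $\sigma_m(\cdot\,;e)$ is 1-Lipschitz, and an unconditional class contains the truncations of its elements. Hence $\sigma_m(\Theta;e)$ is a supremum over finitely supported signals.

Given $w_1\ge\dots\ge w_r\ge0$, put $W_j=w_1+\dots+w_j$ and $W_0=0$. Write $z^2(S)=\sum_{i\in S}z_i^2$, and for $l\le r$ define

$$
K_l=\big\{z\in\ell_2(I):\ z^2(S)\le W_{\min(|S|,\,l)}\ \text{ for all }S\subset I\big\}.
$$

Each constraint bounds a seminorm. The sets $K_1\subset\dots\subset K_r$ are therefore convex, closed and bounded.

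We write $z^2\prec w$ when $z\in K_r$ and $\|z\|^2=W_r$. This is the usual majorization order, with $w$ padded by zeros. It implies

$$
t_m(z)^2\ \ge\ \sum_{j>m}w_j\qquad\text{for all }m. \tag{3}
$$

### 2.2 Comparison at a Fixed Budget

The analysis rests on one property of the sections of $K_l$.

**Lemma 1.** *If $E\subset\ell_2(I)$ has dimension $l$, every extreme point $z$ of $E\cap K_l$ satisfies $\|z\|^2=W_l$.*

The proof is in Appendix A. Applying the lemma along the eigenspaces of a quadratic form gives the following bound.

**Proposition 2.** *Let $V\subset\ell_2(I)$ have dimension $r$, and let $Q$ be a symmetric operator on $V$ with eigenvalues $q_1\le\dots\le q_r$. There is $z\in V$ such that*

$$
z^2\prec w\qquad\text{and}\qquad\langle z,Qz\rangle\le\sum_{j=1}^r q_jw_j .
$$

**Proof.** Let $E_l$ be the span of the first $l$ eigenvectors. The function $F_l(z)=\langle z,Qz\rangle-q_l\|z\|^2$ is concave on $E_l$. It therefore attains its minimum over the compact convex set $E_l\cap K_l$ at an extreme point $z^{(l)}$. Lemma 1 gives $\|z^{(l)}\|^2=W_l$.

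Put $z^{(0)}=0$. Since $z^{(l-1)}\in E_l\cap K_l$, we have $F_l(z^{(l)})\le F_l(z^{(l-1)})$, that is,

$$
\langle z^{(l)},Qz^{(l)}\rangle\le\langle z^{(l-1)},Qz^{(l-1)}\rangle+q_lw_l .
$$

Sum over $l$ and take $z=z^{(r)}$. ∎

**Theorem 3 (Rank-one decomposition).** *Let $\Sigma$ be a positive semidefinite operator of rank $r$ on $\ell_2(I)$, with nonzero eigenvalues $w_1\ge\dots\ge w_r$. There is a centered random vector $Z$, taking finitely many values in the range of $\Sigma$, such that*

$$
\mathbb E\,ZZ^\top=\Sigma\qquad\text{and}\qquad Z^2\prec w\ \text{ for every value of }Z .
$$

**Proof.** Let $V$ be the range of $\Sigma$. The set $\{zz^\top:z\in V,\ z^2\prec w\}$ is compact, and it is nonempty by Proposition 2. Suppose that $\Sigma$ is outside its convex hull. Then some symmetric $Q$ on $V$ satisfies $\langle z,Qz\rangle>\operatorname{tr}(Q\Sigma)$ for all such $z$.

Von Neumann's trace inequality gives $\operatorname{tr}(Q\Sigma)\ge\sum_jq_jw_j$, where the $q_j$ increase and the $w_j$ decrease. This contradicts Proposition 2. So $\Sigma$ is a finite convex combination of such matrices $zz^\top$. An independent random sign centers the resulting vector. ∎

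**Remark.** Taking expectations recovers Schur's theorem, which says that the diagonal of $\Sigma$ is majorized by its spectrum. Theorem 3 makes the majorization hold for each realization. With equal weights $w_j$, Proposition 2 is essentially the theorem of Ball and Prodromou (2009). That case suffices for Corollary 6 below. Unequal weights are what allow all budgets to be treated at once.

**Definition 4.** A class is *quadratically concave* if it has the form $\Theta=\{x:\ G(x_1^2,x_2^2,\dots)\le1\}$, where $G$ takes values in $[0,\infty]$, is concave, and is nondecreasing in each argument.

Such a class is unconditional. Ellipsoids correspond to linear $G$. For $0<p,q\le2$, weighted $\ell_p$ balls and Besov bodies correspond to

$$
G(u)=\sum_j(u_j/a_j^2)^{p/2}
\qquad\text{and}\qquad
G(u)=\sum_l b_l\Big(\sum_ku_{lk}^{p/2}\Big)^{q/p},\quad b_l>0 .
$$

The second function is concave because $(\sum_ku_k^{p/2})^{2/p}$ is concave and $q/2\le1$.

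**Theorem 5 (Exact optimality).** *Let $\Theta$ be quadratically concave and let $\Psi$ have condition number $\kappa$. For every finitely supported $y\in\Theta$ there is $x\in\Theta$ such that*

$$
\sigma_m(x;\Psi)\ \ge\ \sigma_m(y;e)/\kappa\qquad\text{for all }m\text{ simultaneously}.
$$

*If $\Psi$ is orthonormal, the squared $\Psi$-coefficients of $x$ are moreover majorized by $(y_j^2)_j$. In particular,*

$$
\min_{\Psi\text{ orthonormal}}\sigma_m(\Theta;\Psi)=\sigma_m(\Theta;e)\qquad\text{for every }m .
$$

**Proof.** Put $D=\sum_jy_j^2\,e_je_j^\top$ and $\Sigma=TDT^*$. We have $\|TD^{1/2}u\|\ge\|D^{1/2}u\|$ for all $u$. By the min–max principle, the eigenvalue $w_j$ of $\Sigma$ is at least the $j$-th largest of the numbers $y_k^2$, with equality if $\Psi$ is orthonormal.

Take $Z$ from Theorem 3 and set $X=T^{-1}Z$. Then $\mathbb E\,XX^\top=D$, so $\mathbb EX_j^2=y_j^2$ for all $j$. By concavity,

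$$
\mathbb E\,G(X_1^2,X_2^2,\dots)\le G(y_1^2,y_2^2,\dots)\le1 .
$$

Some value $x$ of $X$ thus lies in $\Theta$. It satisfies $(Tx)^2\prec w$, and (2) and (3) conclude. ∎

**Corollary 6.** *For every ellipsoid and every $m<\dim H$,*

$$
\min_{\Psi\text{ orthonormal}}\sigma_m(\mathcal E;\Psi)^2
=\sup_{l>m}\ \frac{l-m}{\sum_{j\le l}a_j^{-2}} . \tag{4}
$$

The right-hand side is the value found by Stepanets (2001) in the basis $e$. Appendix A recalls the computation.

### 2.3 Statistical Interpretation

In this subsection $H=\mathbb R^n$ and all bases are orthonormal.

#### 2.3.1 Choosing a basis from the covariance

Suppose that the basis is chosen knowing only the covariance $\Sigma$ of the data, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

**Corollary 7.** *For every $m$,*

$$
\min_\Psi\ \max_{X:\ \mathbb EX=0,\ \mathbb EXX^\top=\Sigma}\ \mathbb E\,\sigma_m(X;\Psi)^2=\sum_{j>m}\lambda_j ,
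$$

*and the principal components attain the minimum.*

**Proof.** Keeping the first $m$ principal components gives the upper bound for every distribution. For the lower bound, apply Theorem 3 in the coordinates of $\Psi$ and use (3). ∎

The lower bound holds for every realization and every $m$ under a single distribution. Any guaranteed gain of adaptive selection over linear PCA must therefore use information beyond second moments.

#### 2.3.2 Other measures of sparsity

Majorization controls more than the $m$-term error.

**Corollary 8.** *Let $\Theta$ be quadratically concave and let $h:[0,\infty)\to\mathbb R$ be concave. Then $\sup_{x\in\Theta}\sum_ih(\langle x,\psi_i\rangle^2)$ is minimized by $\Psi=e$.*

**Proof.** If $u\prec v$, then $\sum_i h(u_i)\ge\sum_i h(v_i)$ by Karamata's inequality. Apply this to the signal given by Theorem 5. ∎

This covers the $\ell_1$ norm of the code and the oracle risk $\sum_i\min(\langle x,\psi_i\rangle^2,\varepsilon^2)$.

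It also covers the exact risk of soft thresholding. Observe $x+\varepsilon g$, with $g$ standard Gaussian, and threshold the $\Psi$-coefficients at level $\tau$. A coefficient equal to $\mu$ contributes a risk $R(\mu)$ with

$$
R'(\mu)=2\mu\,\mathbb P(|\mu+\varepsilon g_1|\le\tau)
$$

(Donoho and Johnstone, 1994). The probability decreases with $|\mu|$, so $R$ is concave in $\mu^2$. For every noise level and every threshold, the basis $e$ therefore minimizes the worst-case risk over $\Theta$.

## 3 General Unconditional Classes

A general unconditional class that contains $y$ is only guaranteed to contain the box $\{x:|x_j|\le|y_j|\}$. Second moments cannot place a vector in this box, so a different construction is needed.

Let $A:\mathbb R^r\to\ell_2(I)$ be linear, with rows $A_i\in\mathbb R^r$. We look for a point of the cube $[-1,1]^r$ at which many entries of $A\xi$ are large. Put

$$
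\theta=\sqrt{7/8},\qquad\gamma=\theta/(8\pi).
$$

Select rows one at a time, as long as some row is at distance at least $\theta$ from the span of those already selected. The process stops after $k\le r$ steps. Call the selected rows *pivots* and label them $A_1,\dots,A_k$ in order. Let $\Pi$ be the orthogonal projection onto their span. Every other row has a residual

$$
\rho_i=\|A_i-\Pi A_i\|<\theta .
$$

### 3.1 Controlling the Pivot Coefficients

To keep the budget $m$ unchanged, we cannot afford to lose a fixed fraction of the pivots. The first lemma makes all of them large.

**Lemma 9.** *For every $b\in\mathbb R^k$ there is $\eta\in[-1,1]^r$ such that $|b_j+\langle A_j,\eta\rangle|\ge\gamma$ for all $j\le k$.*

**Proof sketch** (full proof in Appendix B.2). We move along the Gram–Schmidt directions of the pivots, in order. Later moves do not affect earlier pivots. A splitting argument provides an interval of admissible moves at each step, with the final point in the cube. One endpoint of this interval makes the current pivot large. ∎

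### 3.2 Controlling the Remaining Coefficients

The other rows are handled by a random starting point. Let $\zeta$ have density

$$
f(\xi)=\prod_{j=1}^r\cos^2(\pi\xi_j/2)\,\mathbf 1_{\{|\xi_j|\le1\}} . \tag{5}
$$

**Lemma 10.** *Let $\eta$ be any Borel function of $\Pi\zeta$ with values in $\mathbb R^r$. For every row that is not a pivot,*

$$
\mathbb E\min\big(\langle A_i,\zeta+\eta\rangle^2/\gamma^2,\ 1\big)\ \ge\ \rho_i^2 .
$$

**Proof sketch** (full proof in Appendix B.3). Along the residual direction of $A_i$, the correction $\eta$ is constant and the coefficient varies at rate $\rho_i$. The density $f$ has bounded variation in every direction, so the coefficient cannot concentrate near zero. ∎

### 3.3 Comparing the Approximation Errors

The two lemmas combine into a bound that depends only on the singular values $s_1\ge\dots\ge s_r$ of $A$.

**Proposition 11.** *There is $\xi\in[-1,1]^r$ such that*

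$$
\sum_{i\in I}\min\big(54^2(A\xi)_i^2,\ 1\big)\ \ge\ \sum_{j=1}^r\min(s_j^2,1).
$$

**Proof.** For $b\in\mathbb R^k$, the vectors $\eta$ allowed by Lemma 9 form a nonempty compact set, and these sets have a closed graph. Their lexicographically smallest element is thus a Borel function of $b$. Evaluate it at $b_j=\langle A_j,\zeta\rangle$, which depends only on $\Pi\zeta$, and put $Y=A(\zeta+\eta)$.

Every pivot has $|Y_j|\ge\gamma$. With Lemma 10, this gives

$$
\mathbb E\sum_i\min(Y_i^2/\gamma^2,1)\ \ge\ k+\sum_{i\text{ not a pivot}}\rho_i^2\ =\ k+\|A-A\Pi\|_F^2 .
$$

Since $A\Pi$ has rank at most $k$, the Eckart–Young theorem bounds the right-hand side below by

$$
k+\sum_{j>k}s_j^2\ \ge\ \sum_j\min(s_j^2,1).
$$

Fix an outcome at which the sum is at least its mean, and set $\xi=(\zeta+\eta)/2\in[-1,1]^r$. Then $A\xi=Y/2$, and $2/\gamma=16\pi\sqrt{8/7}<54$. ∎

The constant appears only inside the minimum. This is what preserves the number of terms in the next result.

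**Theorem 12 (Optimality up to an absolute constant).** *Let $\Theta$ be any unconditional class and let $\Psi$ have condition number $\kappa$. For every $m$,*

$$
\sigma_m(\Theta;\Psi)\ \ge\ \frac{\sigma_m(\Theta;e)}{54\,\kappa}.
$$

**Proof.** Take $y\in\Theta$ with finite support $J$ and $\sigma_m(y;e)>0$. Let $\varepsilon>0$ be the $(m+1)$-th largest of the numbers $|y_j|$. For $\xi\in\mathbb R^J$, define

$$
x(\xi)=\sum_{j\in J}\xi_jy_je_j,\qquad A\xi=Tx(\xi)/\varepsilon .
$$

Since $\|Tx\|\ge\|x\|$, the singular values of $A$ dominate the sorted numbers $|y_j|/\varepsilon$. Hence

$$
\sum_j\min(s_j^2,1)\ \ge\ \sum_j\min(y_j^2/\varepsilon^2,1)\ =\ m+\sigma_m(y;e)^2/\varepsilon^2 .
$$

Let $\xi$ be given by Proposition 11. Bounding the $m$ largest terms of its sum by 1 yields

$$
m+54^2\,t_m(A\xi)^2\ \ge\ m+\sigma_m(y;e)^2/\varepsilon^2 .
$$

Thus $t_m(Tx(\xi))\ge\sigma_m(y;e)/54$. The signal $x(\xi)$ lies in $\Theta$ because $\Theta$ is unconditional. Apply (2) and take the supremum over $y$. ∎

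## 4 Examples

### 4.1 Classes with Explicit Errors

**Polynomial spectra.** For $a_j=j^{-s}$, the supremum in (4) is reached at $l\sim(1+\frac1{2s})m$. The smallest squared error over all orthonormal bases is therefore

$$
(1+o(1))\,\Big(1+\frac1{2s}\Big)^{-2s}m^{-2s}.
$$

Asymptotically, adaptive selection in any orthonormal basis reduces the squared error of linear truncation by a factor less than $\exp(1)$. The earlier bound (1) is smaller than the true value by a factor $2s+1$.

**Geometric spectra.** For $a_j^2=\varrho^j$ with $0<\varrho<1$, the value (4) lies between $(1-\varrho)\varrho^{m+1}$ and $\varrho^{m+1}$. The bound (1) is only $O(\varrho^m/m)$.

**Cubes.** For $\Theta=[-1,1]^n$, Theorem 12 gives $\sigma_m(\Theta;\Psi)\ge\sqrt{n-m}/54$ for every orthonormal basis. This extends Kashin's incompressibility bound, with the right order, to all $m<n$.

**Gaussian tails.** Let $X=\Sigma^{1/2}g$ in $\mathbb R^n$, with $\Sigma\succ0$ and $m<n$. Let $\mathcal E$ be the image of the unit ball under $\Sigma^{1/2}$. We have $\sigma_m(X;\Psi)\le\|g\|\,\sigma_m(\mathcal E;\Psi)$. For every $\delta>0$, the reverse inequality holds up to a factor $1-\delta$ on an open cone. Since $\|g\|$ is independent of $g/\|g\|$,

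$$
\lim_{t\to\infty}t^{-2}\log\mathbb P\big(\sigma_m(X;\Psi)>t\big)=-\frac1{2\,\sigma_m(\mathcal E;\Psi)^2}.
$$

By Theorem 5, the Karhunen–Loève basis has the best tail exponent among orthonormal bases.

### 4.2 Bases that Beat the Natural One

**Exponents above 2.** Let $\Theta$ be the unit $\ell_p$ ball of $\mathbb R^2$, with $2<p\le\infty$. Then $\sigma_1(\Theta;e)=2^{-1/p}$. If $\Psi$ is $e$ rotated by $\pi/4$, every $x\in\Theta$ satisfies

$$
\sigma_1(x;\Psi)=\frac{\big||x_1|-|x_2|\big|}{\sqrt2}\le2^{-1/2}<2^{-1/p}.
$$

The restriction $p\le2$ in Theorem 5 is therefore sharp. Taking $p=\infty$ shows that 54 cannot be replaced in Theorem 12 by a number below $\sqrt2$.

**Ill-conditioned bases.** Let $\Theta$ be the Euclidean unit ball of $\mathbb R^n$ and $m=n-1$, so that $\sigma_m(\Theta;e)=n^{-1/2}$. Take $n$ unit vectors in a plane, at angles $\pi i/n$. Perturb them by at most $\delta$ into linearly independent unit vectors $u_i$, and let $\Psi$ be the dual basis. For $x\in\Theta$,

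$$
\sigma_{n-1}(x;\Psi)=\min_i|\langle x,u_i\rangle|\le\sin\frac{\pi}{2n}+\delta .
$$

The gain is of order $\sqrt n$, so both theorems must depend on $\kappa$.

## 5 Conclusions

We have determined how much a change of orthonormal basis can improve worst-case sparse approximation at a fixed budget. On quadratically concave classes, and on distributions with a given covariance, there is no improvement. On arbitrary unconditional classes, the largest possible improvement is an absolute factor between $\sqrt2$ and 54.

Two questions remain. The first is the exact value of this factor. The second is the Mallat–Zeitouni conjecture: the distribution in Theorem 3 depends on the competing basis and is not Gaussian, so our results do not compare mean errors under a Gaussian law.

## References

K. Ball and M. Prodromou. A sharp combinatorial version of Vaaler's theorem. *Bull. London Math. Soc.*, 41, 2009.

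W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12, 1998.

S. Dahlke, E. Novak and W. Sickel. Optimal approximation of elliptic problems by linear and nonlinear mappings I, II. *J. Complexity*, 22, 2006.

R. DeVore, G. Petrova and V. Temlyakov. Best basis selection for approximation in $L_p$. *Found. Comput. Math.*, 3, 2003.

D. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.*, 1, 1993.

D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81, 1994.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

F. Gao. Exact value of the $n$-term approximation of a diagonal operator. *J. Approx. Theory*, 162, 2010.

M. Gao, Z. Ji and C. Liu. A correlation-gap bound for nonlinear Gaussian PCA. arXiv:2607.15035, 2026.

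S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. Preprint, 2026 (cited from memory).

S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026 (cited from memory).

B. Kashin. Approximation properties of complete orthonormal systems. *Trudy Mat. Inst. Steklov*, 172, 1985.

A. Litvak and K. Tikhomirov. Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis. *Ann. Appl. Probab.*, 28, 2018.

S. Mallat. *A Wavelet Tour of Signal Processing*. Academic Press, third edition, 2009.

S. Mallat and O. Zeitouni. A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction. arXiv:1109.0489, 2011.

A. Stepanets. Approximation characteristics of the spaces $S^p_\varphi$. *Ukrainian Math. J.*, 53, 2001.

## Appendix A. Proofs for the Exact Comparison

**Proof of Lemma 1.** Let $z\in E\cap K_l$ with $\|z\|^2<W_l$. We show that $z$ is not extreme.

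Put $g(j)=W_{\min(j,l)}$. This sequence is concave because the weights are nonnegative and nonincreasing. Call $S$ *tight* if $z^2(S)=g(|S|)$. The empty set is tight. Every tight set has at most $l-1$ elements, since $\|z\|^2<W_l$.

If $S$ and $S'$ are tight, concavity gives

$$
z^2(S\cup S')+z^2(S\cap S')=g(|S|)+g(|S'|)\ \ge\ g(|S\cup S'|)+g(|S\cap S'|).
$$

Each term on the left is at most the corresponding term on the right, so $S\cup S'$ is tight. A tight set $S^*$ of maximal size therefore contains all tight sets. As $|S^*|<l=\dim E$, some nonzero $v\in E$ vanishes on $S^*$.

We check that $z\pm\delta v\in K_l$ for small $\delta>0$. There are three kinds of constraint.

- If $S\subset S^*$, the left-hand side is unchanged.
- If $|S|\ge l$, the constraint follows from $\|z\pm\delta v\|^2<W_l$.
- If $|S|=j<l$ and $S\not\subset S^*$, the constraints are strict, uniformly in $S$. Indeed, the largest value of $z^2(S)$ over such sets is attained: take an entry of largest modulus outside $S^*$, together with the $j-1$ largest other entries. That set is not tight. The perturbation changes each $\sqrt{z^2(S)}$ by at most $\delta\|v\|$.

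Thus $z$ is the midpoint of two distinct points of $E\cap K_l$. ∎

**Proof of Corollary 6.** By Theorem 5, it suffices to compute $\sigma_m(\mathcal E;e)$. Let $y\in\mathcal E$ be finitely supported, and let $w_1\ge w_2\ge\dots$ be its sorted squared coordinates. The rearrangement inequality gives $\sum_jw_ja_j^{-2}\le1$. With $c_l=w_l-w_{l+1}\ge0$, we obtain

$$
\sigma_m(y;e)^2=\sum_{l>m}c_l\,(l-m),\qquad\sum_lc_l\sum_{j\le l}a_j^{-2}\le1 .
$$

So $\sigma_m(y;e)^2$ is at most the supremum in (4). The $l$-th term of that supremum is attained by the boundary point of $\mathcal E$ whose first $l$ coordinates are equal and whose other coordinates vanish. ∎

## Appendix B. Proofs for General Unconditional Classes

### B.1 Properties of the Density

For a probability measure $P$ on $\mathbb R^d$, let $P^u$ be its translate by $u$. Let $\Delta(P,u)=\frac12\|P-P^u\|_1$ be their total variation distance.

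**Proposition B.1.** *Let $P$ have the density $f$ of (5). For every $v\in\mathbb R^r$,*

$$
\int|\partial_vf|\le\pi\|v\|\qquad\text{and}\qquad\Delta(P,v)\le\frac\pi2\|v\| .
$$

**Proof.** The function $f$ is a continuously differentiable probability density. Inside the cube,

$$
\partial_v\log f(\zeta)=-\pi\sum_jv_j\tan(\pi\zeta_j/2).
$$

The variables $\tan(\pi\zeta_j/2)$ are independent and centered, with variance $\int_{-1}^1\sin^2(\pi t/2)\,dt=1$. The Cauchy–Schwarz inequality gives the first bound. Integrating it along the segment from $0$ to $v$ gives the second. ∎

### B.2 The Pivot Coefficients

The next statement adapts the splitting argument of Karingula and Lovett (2026).

**Proposition B.2.** *Let $P$ be a probability measure with mean $\mu$, carried by a compact convex set $C\subset\mathbb R^d$. Let $v_1,\dots,v_k$ satisfy $\Delta(P,2v_j)\le\frac12$, and let $\varphi_j:\mathbb R^{j-1}\to\mathbb R$ be arbitrary functions. There are real numbers $\alpha_1,\dots,\alpha_k$ such that*

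$$
\mu+\sum_j\alpha_jv_j\in C\qquad\text{and}\qquad|\alpha_j-\varphi_j(\alpha_1,\dots,\alpha_{j-1})|\ge\tfrac14\ \text{ for all }j .
$$

**Proof.** We use induction on $k$, for all dimensions at once. For $k=0$ the claim is $\mu\in C$. For $k\ge1$, put $v=v_k$ and define a measure on $\mathbb R^{d+1}$ by

$$
P'=\tfrac12\,(P^v\vee P^{-v})\otimes\delta_0+\tfrac12\,(P^v\wedge P^{-v})\otimes\delta_1 .
$$

Here $\vee$ and $\wedge$ are the pointwise maximum and minimum of densities with respect to a common dominating measure. Since the maximum and the minimum sum to $P^v+P^{-v}$, the measure $P'$ is a probability measure. Its mean is $(\mu,\beta)$, where

$$
\beta=\tfrac12\big(1-\Delta(P,2v)\big)\ge\tfrac14 .
$$

For real numbers,

$$
|a\vee b-a'\vee b'|+|a\wedge b-a'\wedge b'|\le|a-a'|+|b-b'| .
$$

Translations commute with $\vee$ and $\wedge$. Integrating this inequality therefore gives $\Delta(P',(u,0))\le\Delta(P,u)$ for every $u$.

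Next, define

$$
C'=\big\{(x,s)\in\mathbb R^d\times[0,1]:\ \exists\,t\in[-1,1],\ \ x+(t-s)v\in C\ \text{ and }\ x+(t+s)v\in C\big\}.
$$

This is the projection of a compact convex set, so it is compact and convex. It also carries $P'$. On the layer $s=0$, at least one of $x\pm v$ lies in $C$ almost surely, and we take $t=\pm1$. On the layer $s=1$ both do, and we take $t=0$.

Apply the induction hypothesis to $P'$, $C'$ and the vectors $(v_j,0)$ for $j<k$. It gives $\alpha_1,\dots,\alpha_{k-1}$ with the required separation, such that $(x,\beta)\in C'$ for $x=\mu+\sum_{j<k}\alpha_jv_j$. For some $t$, both points $x+(t\pm\beta)v$ then lie in $C$. One of the two numbers $t\pm\beta$ is at distance at least $\beta\ge\frac14$ from $\varphi_k(\alpha_1,\dots,\alpha_{k-1})$. Take it as $\alpha_k$. ∎

**Proof of Lemma 9.** Let $o_1,\dots,o_k$ be the Gram–Schmidt orthonormalization of the pivots. Then $d_j=\langle A_j,o_j\rangle\ge\theta$, and $\langle A_j,o_l\rangle=0$ for $l>j$. Put $v_j=o_j/(2\pi)$. For $\eta=\sum_j\alpha_jv_j$, we can write

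$$
b_j+\langle A_j,\eta\rangle=\frac{d_j}{2\pi}\big(\alpha_j-\varphi_j(\alpha_1,\dots,\alpha_{j-1})\big)
$$

with $\varphi_j$ affine.

The measure $P$ with density $f$ is centered and carried by $[-1,1]^r$. Proposition B.1 gives $\Delta(P,2v_j)\le\frac12$. Proposition B.2 then provides $\eta\in[-1,1]^r$ for which each of these numbers has modulus at least $\theta/(8\pi)=\gamma$. ∎

### B.3 The Remaining Coefficients

**Proof of Lemma 10.** We may assume $\rho_i>0$. Put $v=(A_i-\Pi A_i)/\rho_i$ and $Y=\langle A_i,\zeta+\eta\rangle$.

Since $\Pi v=0$, the correction $\eta$ is constant on each line parallel to $v$. On such a line, $Y$ is affine with slope $\rho_i$, so $\{|Y|\le s\}$ is an interval of length $2s/\rho_i$. As $f$ has compact support, its maximum on the line is at most half the integral of $|\partial_vf|$ along the line. Fubini's theorem and Proposition B.1 give

$$
\mathbb P(|Y|\le s)\le\frac s{\rho_i}\int|\partial_vf|\le\frac{\pi s}{\rho_i}.
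$$

Take $s=\rho_i/(8\pi)$. Then $\mathbb P(|Y|>s)\ge\frac78$ and $s/\gamma=\rho_i/\theta<1$. Therefore

$$
\mathbb E\min(Y^2/\gamma^2,1)\ \ge\ \frac78\cdot\frac{\rho_i^2}{\theta^2}\ =\ \rho_i^2 .\qquad∎
$$
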